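\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=30mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{\mathsf{Im}}}

\title[Mixed free and Boolean convolution powers]{A short proof of the scaling limit theorem for mixed free and Boolean convolution powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a probability measure on $\R$ of mean zero and variance one, and suppose that $M=M(N)>0$ and $MN^{\alpha+1/2}\to t>0$ as the real parameter $N$ tends to infinity. Huang, Sakuma, Tseng and Ueda showed that $D_{N^\alpha}((\mu^{\boxplus N})^{\uplus M})$ converges weakly to a Cauchy law, a Boolean power of the semicircle law, or $\delta_0$, according as $\alpha+1/2$ is positive, zero, or negative. We derive all three cases from one fixed-point equation and the Cauchy--Schwarz inequality. The proof does not use Rouch\'e's theorem, asymptotics of the Voiculescu transform, the free central limit theorem, or any local limit theorem.
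\end{abstract}

\maketitle

\section{Introduction}

The additive free convolution $\boxplus$ and the additive Boolean convolution $\uplus$ describe sums of non-commutative random variables under two different notions of independence \cite{BV93,SW97}. Their powers interact in an interesting way. The best-known instance is the semigroup of Belinschi and Nica \cite{BN08},
\[
\bbB_s(\mu):=(\mu^{\boxplus(1+s)})^{\uplus\frac{1}{1+s}},\qquad s\ge0.
\]

Huang, Sakuma, Tseng and Ueda recently let the two exponents vary at different speeds and found the following trichotomy. We write $D_c$ for the push-forward under $x\mapsto cx$, $\mu_{\rm sc}$ for the standard semicircle law, and $\mu_{C_t}$ for the Cauchy law of scale $t$.

\begin{thm}[Theorem 1.1 in \cite{HSTU}]\label{thm1}
Let $\mu$ be a probability measure on $\R$ of mean zero and variance one, and fix $\alpha\in\R$ and $t>0$. For real $N\ge1$, let $M=M(N)>0$ satisfy $MN^{\alpha+\frac12}\to t$ as $N\to\infty$, and put
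\[
\rho_N:=D_{N^\alpha}\left((\mu^{\boxplus N})^{\uplus M}\right).
\]
Then, as $N\to\infty$,
\begin{enumerate}[\rm (1)]
\item $\rho_N\xrightarrow{w}\mu_{C_t}$ when $\alpha>-\frac12$;
\item $\rho_N\xrightarrow{w}\mu_{\rm sc}^{\uplus t}$ when $\alpha=-\frac12$;
\item $\rho_N\xrightarrow{w}\delta_0$ when $\alpha<-\frac12$.
\end{enumerate}
\end{thm}

\begin{cor}[Corollary 1.3 in \cite{HSTU}]\label{cor1}
If $\mu$ has mean zero and variance one, then $D_{\sqrt{1+s}}(\bbB_s(\mu))\xrightarrow{w}\mu_{C_1}$ as $s\to\infty$.
\end{cor}

The purpose of this note is to give a simpler proof of Theorem~\ref{thm1}. The difficulty lies in part (1). There one must control the F-transform of $\mu_N:=D_{1/\sqrt N}(\mu^{\boxplus N})$ at points that approach the real axis as $N$ grows, and weak convergence of $\mu_N$ is not enough for this.

Two proofs of part (1) appear in \cite{HSTU}. The first expands the Voiculescu transform at infinity, solves the inverse equation near $\rmi$ by Rouch\'e's theorem, and identifies the solution with a value of $F_{\mu_N}$. Such an identification rests on continuing the inverse relation analytically from infinity; compare the proof of \cite[Theorem 3.3]{Wil11}. The second quotes Wang's local limit theorem \cite[Theorem 3.4 (ii)]{Wang10}, whose proof uses Biane's regularity theory \cite{Bia97}, continuation across the real axis, and again Rouch\'e's theorem. For other approaches to local limit theorems, see \cite{Kar11,BWZ15}. Parts (2) and (3) are treated separately in \cite{HSTU}, by the free central limit theorem and by Chebyshev's inequality.

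We work instead with a fixed-point equation that holds on the whole upper half-plane, so that there is no solution to construct or identify. Its imaginary part bounds the integrand in $L^2$, however close the point is to the real axis. This bound lets us pass to the limit in the equation itself. The limit is the quadratic equation of the semicircle law, and the sign of the imaginary part selects the root.

The ingredients are known. The equation is the subordination formula of Belinschi and Bercovici \cite{BB04}, whose short proof we include, combined with a representation of Maassen \cite{Maa92}. The same combination is the starting point of Wang \cite[Lemma 3.1]{Wang10}, which is the work closest to ours; see also \cite[Theorem 1.6]{BN08}. The $L^2$ bound is a form of an inequality of Biane \cite[Lemma 2]{Bia97}, and Wang uses it, with a truncation, to study Biane's boundary curve. Perturbed algebraic equations are a familiar tool for rates in the free central limit theorem \cite{CG13,Neu25}. Our contribution is the observation that the $L^2$ bound, used as a uniform integrability estimate, gives the required limit directly.

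Section~\ref{sec2} collects the facts about transforms that we need, and Section~\ref{sec3} contains the proof.

\section{Preliminaries}\label{sec2}

\subsection*{Notation}
Let $\calP$ be the set of Borel probability measures on $\R$, and let $\calP_0$ consist of those of mean $0$ and variance $1$. The open upper half-plane is written $\C^+$.

\subsection{Cauchy transform and F-transform}

For $\mu\in\calP$ and $z\in\C^+$, put
\[
G_\mu(z):=\int_\R\frac{\mu(\rmd x)}{z-x},\qquad
F_\mu(z):=\frac1{G_\mu(z)},\qquad
K_\mu(z):=z-F_\mu(z).
\]
These functions are analytic, and
\begin{equation}\label{eq:basic}
\Im K_\mu(z)\le0,\qquad K_{D_c(\mu)}(z)=cK_\mu(z/c)\quad(c>0).
\end{equation}
The inequality is a restatement of $|G_\mu(z)|^2\le\int|z-x|^{-2}\mu(\rmd x)$. By the continuity theorem for Cauchy transforms, if $\nu_N,\nu\in\calP$ and $K_{\nu_N}\to K_\nu$ pointwise on $\C^+$, then $\nu_N\xrightarrow{w}\nu$.

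The moment assumptions enter only through the following standard form of the Pick--Nevanlinna representation.

\begin{prop}[Proposition 2.2 in \cite{Maa92}]\label{prop:sigma}
For each $\mu\in\calP_0$ there is $\sigma\in\calP$ such that $K_\mu=G_\sigma$ on $\C^+$.
\end{prop}

\begin{ex}\label{ex}
\begin{enumerate}[\rm (1)]
\item The law $\mu_{\rm sc}$ has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$ and satisfies $G_{\mu_{\rm sc}}(w)+F_{\mu_{\rm sc}}(w)=w$. Set $g:=G_{\mu_{\rm sc}}=K_{\mu_{\rm sc}}$ on $\C^+$, and $g(0):=-\rmi$. Then
\begin{equation}\label{eq:g}
g(w)+\frac1{g(w)}=w,\qquad \Im\frac1{g(w)}>0,\qquad w\in\C^+\cup\{0\}.
\end{equation}
\item The law $\mu_{C_t}$ has density $\frac{t}{\pi(x^2+t^2)}$, and $K_{\mu_{C_t}}\equiv-\rmi t$. Also $K_{\delta_0}\equiv0$.
\end{enumerate}
\end{ex}

\subsection{Voiculescu transform and additive free convolution}

For $\mu\in\calP$, the function $F_\mu$ has an analytic right inverse $\zeta\mapsto\zeta+\varphi_\mu(\zeta)\in\C^+$ on a truncated cone $\Gamma=\{x+\rmi y:|x|<\lambda y,\ y>R\}$, where $\varphi_\mu$ is the {\it Voiculescu transform} \cite{BV93}. In terms of $K_\mu$, this says that
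\begin{equation}\label{eq:phi}
K_\mu(\zeta+\varphi_\mu(\zeta))=\varphi_\mu(\zeta),\qquad\zeta\in\Gamma.
\end{equation}
For real $N\ge1$, the {\it free convolution power} $\mu^{\boxplus N}\in\calP$ is defined by $\varphi_{\mu^{\boxplus N}}=N\varphi_\mu$ on a common cone $\Gamma$; see \cite{BB04} for its existence. The subordination formula of \cite{BB04} follows at once from this definition.

\begin{lem}\label{lem:sub}
Let $\mu\in\calP$, $N\ge1$ and $\nu=\mu^{\boxplus N}$. Then
\[
K_\nu(z)=NK_\mu\Big(z-\big(1-\tfrac1N\big)K_\nu(z)\Big),\qquad z\in\C^+.
\]
\end{lem}

\begin{proof}
Since $\Im K_\nu\le0$, both sides are defined and analytic on $\C^+$. If $z=\zeta+N\varphi_\mu(\zeta)$ with $\zeta\in\Gamma$, then \eqref{eq:phi}, applied to $\nu$ and to $\mu$, shows that both sides equal $N\varphi_\mu(\zeta)$. These points $z$ form a nonempty open set, so the identity theorem applies.
\end{proof}

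\subsection{Boolean convolution}

For $\mu\in\calP$ and $s>0$, the {\it Boolean convolution power} $\mu^{\uplus s}\in\calP$ of \cite{SW97} is determined by
\begin{equation}\label{eq:boolean}
K_{\mu^{\uplus s}}=sK_\mu.
\end{equation}

\section{Proof of Theorem \ref{thm1}}\label{sec3}

Fix $\mu\in\calP_0$, take $\sigma$ from Proposition~\ref{prop:sigma}, and recall that $\mu_N=D_{1/\sqrt N}(\mu^{\boxplus N})$.

\begin{prop}\label{prop:key}
For each real $N\ge2$, let $w_N\in\C^+$.
\begin{enumerate}[\rm (i)]
\item We have $|K_{\mu_N}(w_N)|\le1/\Im w_N$.
\item If $w_N\to w\in\C^+\cup\{0\}$ as $N\to\infty$, then $K_{\mu_N}(w_N)\to g(w)$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppressing the dependence on $N$, put
\[
k:=K_{\mu_N}(w_N),\qquad
a:=w_N-\big(1-\tfrac1N\big)k,\qquad
u(x):=\frac1{a-x/\sqrt N}\quad(x\in\R).
\]
Since $\Im k\le0$ and $N\ge2$,
\begin{equation}\label{eq:ima}
\Im a\ge\Im w_N+\tfrac12|\Im k|>0.
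\end{equation}
By \eqref{eq:basic}, $K_{\mu^{\boxplus N}}(\sqrt Nw_N)=\sqrt Nk$. Hence Lemma~\ref{lem:sub} at $z=\sqrt Nw_N$ reads
\begin{equation}\label{eq:fixed}
k=\sqrt N\,G_\sigma(\sqrt Na)=\int_\R u\,\rmd\sigma.
\end{equation}
As $|u|\le1/\Im a\le1/\Im w_N$, this proves (i).

We have $\Im u=-|u|^2\Im a$. Taking imaginary parts in \eqref{eq:fixed} and using \eqref{eq:ima}, we get
\begin{equation}\label{eq:L2}
|k|^2\le\int_\R|u|^2\,\rmd\sigma=\frac{|\Im k|}{\Im a}\le2.
\end{equation}
Now let $w_N\to w$. By \eqref{eq:L2}, $k$ and $a$ stay bounded, and $a=w-k+o(1)$.

The function $au(x)-1=xu(x)/\sqrt N$ has modulus at most $N^{-1/4}|u(x)|$ for $|x|\le N^{1/4}$, and at most $|a||u(x)|+1$ elsewhere. By \eqref{eq:fixed}, its integral against $\sigma$ is $ak-1$. So \eqref{eq:L2} and the Cauchy--Schwarz inequality give
\[
|ak-1|\le\sqrt2\,N^{-1/4}+\big(\sqrt2\,|a|+1\big)\,\sigma\big(\{|x|>N^{1/4}\}\big)^{1/2}\longrightarrow0.
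\]
By \eqref{eq:g}, it follows that
\[
\big(k-g(w)\big)\Big(k-\frac1{g(w)}\Big)=1-(w-k)k=1-ak+o(1)\longrightarrow0.
\]
Since $\Im k\le0$, the second factor has modulus at least $\Im(1/g(w))>0$. Thus $k\to g(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Put $c_N:=N^{\alpha+\frac12}$, so that $Mc_N\to t$, and fix $z\in\C^+$. By \eqref{eq:basic} and \eqref{eq:boolean},
\[
K_{\rho_N}(z)=MN^\alpha K_{\mu^{\boxplus N}}(N^{-\alpha}z)=Mc_N\,K_{\mu_N}(z/c_N).
\]
We apply Proposition~\ref{prop:key} with $w_N=z/c_N$.

\smallskip
\noindent{\bf The case $\alpha=-1/2$.} Here $w_N=z$, and (ii) gives $K_{\rho_N}(z)\to tg(z)=K_{\mu_{\rm sc}^{\uplus t}}(z)$.

\smallskip
\noindent{\bf The case $\alpha<-1/2$.} Here $\Im w_N\to\infty$, and (i) gives $K_{\rho_N}(z)\to0=K_{\delta_0}(z)$.

\smallskip
\noindent{\bf The case $\alpha>-1/2$.} Here $w_N\to0$, and (ii) gives $K_{\rho_N}(z)\to-\rmi t=K_{\mu_{C_t}}(z)$.

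\smallskip
In each case the continuity theorem yields the stated weak convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
As in \cite{HSTU}, take $N=1+s$, $M=1/N$, $\alpha=1/2$ and $t=1$ in Theorem~\ref{thm1}.
\end{proof}

\end{document}
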